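# Projections Without a Depth Barrier: Training Deep Threshold Networks with a Constant Number of Weights per Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based learning is intended for networks that backpropagation cannot train, but the signal in its layerwise backward sweep is known to decay exponentially with depth. We show that, for threshold networks, projections themselves have no such barrier. Consider a sign network of width $m$ and depth $N$ with Gaussian initialization. Its first and last $O(\log m)$ layers are frozen, and any $P$ of the others are trainable. We give an algorithm that computes the exact Euclidean projection onto each sample's constraint and then reconciles the samples by fused half-space projections. With probability at least $1-\eta$, it fits any given binary labels on $n\le Pm^2/C$ inputs spanning lines at pairwise angle at least $\alpha$. This requires $m\ge C(\ell^3+\ell/\alpha)$, where $\ell=\ln(nNm/\eta)$ and $C$ is an absolute constant. The cost is that of $O(\ell)$ forward passes over the data. Every trainable layer therefore contributes a constant number of labels per weight, however far it is from the output. The results concern interpolation and say nothing about generalization.

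## 1 Introduction

Projection-based learning (PBL) treats training as a feasibility problem and solves it by making minimal corrections to violated constraints [2, 3]. It needs no derivatives, so its most distinctive use is for networks with discontinuous activations [4]. The $\mathcal P$Torch framework of Cyuzuzo Jambé, Quan and Patrinos [1] made PBL practical on shallow networks. It also exposed two difficulties.

**C1. Depth.** The vanishing target theorem [1, Theorem 4.1] shows that the signal of a backward sweep contracts at every Lipschitz layer. Threshold layers are not Lipschitz, but they fare worse: their weights receive no signal at all (Proposition 2.2).

**C2. Guarantees.** The evidence in [1, 3, 4] that projections find interpolating weights is empirical. In particular, it does not tell us whether adding layers lets a projection method fit more data.

This leads to the following question.

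> Can projections train a deep nondifferentiable network so that every trainable layer, at any distance from the output, stores data in proportion to its number of weights?

**Contributions.** We answer affirmatively for sign networks with Gaussian initialization, separated inputs, at least polylogarithmic width and $O(\log m)$ frozen layers at each end.

1. **Exact projections through the whole network.** One forward sweep carrying $O(\ell)$ candidates computes, with high probability, the Euclidean projection onto a sample's constraint. Its correction does not decay with depth: each of the $P$ trainable layers receives all of it with probability $\Omega(1/P)$ (Theorem 4.4).
2. **Training at linear capacity.** One such sweep per sample and $\lceil\log_2m\rceil$ fused steps per layer fit $\Omega(Pm^2)$ arbitrary labels exactly (Theorem 4.1). No weights are duplicated. No algorithm can improve the capacity by more than a logarithmic factor.
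3. **Memorization without logarithmic losses.** For large $n$ and separation $\alpha\ge n^{-1/3}$, a threshold network with $O(n)$ weights beyond its first layer memorizes $n$ points (Corollary 4.3). The constructions in [11] and [12] use $O(n\log^5n)$ and $O(n\log^2n)$ such weights.

### 1.1 Related work

**Projection-based learning.** Elser [2] formulated training through the divide-and-concur scheme of [5], and [3] turned this into a general library. Elser and Lal [4] report strong experimental results on Boolean threshold networks. Fused projections were introduced in [1]. Our algorithm performs one divide step and one concur step, but divides by sample rather than by neuron.

**Training threshold networks.** Flipping the neurons that are closest to their thresholds is the minimal disturbance principle of the Madaline rules [6]. Choosing hidden states first and then fitting each neuron separately is the idea of [7]. These are the ancestors of our two steps. Other approaches use convex reformulations [8] or straight-through surrogate gradients [9].

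**Memorization.** Following Baum [10], Vershynin [11] asked whether deep threshold networks can memorize a number of points proportional to their number of weights. He proved this up to logarithmic factors for general widths, and Rajput et al. [12] improved the dependence on the separation. Both results use specially constructed weights. We remove the logarithmic factors for equal widths and at least logarithmic depth, and we obtain the weights by training from a random initialization. For continuous activations, gradient methods reach nearly optimal parameter counts at fixed depth under distributional assumptions [13, 14].

**Techniques.** The sweep is a form of list Viterbi decoding [15]. The evolution of Hamming distances in random sign networks was studied in [16]. The sub-Gaussian estimate for signs of Gaussian vectors goes back to [17]. Lemma 3.2 is related to the iterative construction of dual certificates in [18], and Appendix B uses the symmetric polynomial argument of [19].

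## 2 Threshold network training as a feasibility problem

### 2.1 Intuitive description

A layerwise sweep asks each layer to move its input slightly. A threshold neuron cannot respond to a small request, so the signal stops.

In weight space the picture is different. Among $Pm$ trainable neurons, some lie within about $1/(Pm)$ of their threshold on a given sample. Flipping one of them is cheap in any layer. The later layers amplify the flip until the output behaves like a fresh coin toss, so a few attempts usually correct the sample.

Each neuron then has to carry out about $n/(Pm)$ flips without disturbing the other samples. With $m$ weights, it can hope to do so as long as $n/(Pm)$ is a small multiple of $m$.

### 2.2 Mathematical description

Let $\operatorname{sign}(0)=1$. We consider the network

$$h^{(0)}=x,\qquad h^{(i)}=\operatorname{sign}(W^{(i)}h^{(i-1)}),\quad i=1,\dots,N,\qquad f(x)=\operatorname{sign}\langle v,h^{(N)}\rangle,$$

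where $W^{(1)}\in\mathbb R^{m\times d}$, the other $W^{(i)}$ are $m\times m$, and $v\in\mathbb R^m$. Set $J=\lceil\log_2m\rceil$ and $L=8J$.

**Assumption 2.1.**

1. The data $(x_b,y_b)\in(\mathbb R^d\setminus\{0\})\times\{\pm1\}$, $b=1,\dots,n$, are fixed. Any two of the lines $\mathbb Rx_b$ meet at an angle of at least $\alpha>0$.
2. All initial weights, including $v$, are independent standard Gaussians.
3. The trainable layers form a set $\mathcal T\subseteq\{L+2,\dots,N-L\}$ of size $P\ge1$. All other weights, including $v$, are frozen.

Points in the unit ball at pairwise distance at least $\delta$ satisfy the first condition with $\alpha=\delta/2$ after a coordinate equal to $1$ is appended.

Writing $\theta=(W^{(i)})_{i\in\mathcal T}$, the problem is to

$$\text{find }\theta\in\bigcap_{b=1}^nA_b,\qquad A_b:=\{\theta:f(x_b;\theta)=y_b\}.\tag{P}$$

Projection onto $A_b$ always means projection onto its closure.

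Backpropagation returns zero gradients on this network. The layerwise sweep does no better on the hidden layers, even when all weights are trainable.

**Proposition 2.2.** *Let $m\ge5$. Apply [1, Algorithm 2] with Euclidean projections, representing each sign activation by its closed graph. If the output targets lie in $[-1,1]$, then the projection residual of every $W^{(i)}$ is zero, whatever the current weights.*

*Proof.* At the output activation, the forward point is feasible and within distance $2$ of the point being projected. The pre-activation therefore moves by at most $2$. The readout constraint can then be restored by moving only $v$, by at most $2/\sqrt m<1$. Hence its projection moves every coordinate of $h^{(N)}$ by less than $1$.

At the last hidden activation, the forward point is thus at distance less than $1$, and the opposite ray of the graph is at distance more than $1$. The projection returns the forward point. All earlier constraints are then already satisfied. □

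## 3 The algorithm

### 3.1 Exact projections in one sweep

A *path* of length $i$ for sample $b$ is a sequence of states $s^{(1)},\dots,s^{(i)}\in\{\pm1\}^m$, with $s^{(0)}=x_b$, such that $s^{(j)}=\operatorname{sign}(W^{(j)}s^{(j-1)})$ at every frozen layer $j$.

Consider a neuron in a trainable layer $j$, with initial weight vector $w$. Its *pre-activation* along the path is $z=\langle w,s^{(j-1)}\rangle/\sqrt m$. The path *flips* the neuron if it assigns it the value $-\operatorname{sign}z$. The *cost* of the path is the sum of $z^2$ over its flips.

A path is determined by the binary string that records its flips. We order the paths of a given sample and length by cost, breaking ties lexicographically in this string. The position in this order is the *rank*. The *base path*, which has no flips, has rank $1$. A path of length $N$ is *correct* if $\operatorname{sign}\langle v,s^{(N)}\rangle=y_b$.

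**Lemma 3.1.**

1. *If a path has rank $r$, then all its prefixes have rank at most $r$, and it flips at most $\log_2r$ neurons in each layer.*
2. *Take the correct path of lowest rank, if one exists. For every neuron that it flips, replace $w$ by $w-zs^{(j-1)}/\sqrt m$. The result is a Euclidean projection of the initial weights onto $A_b$.*

*Proof.* If a prefix $\pi'$ precedes a prefix $\pi$, then the extension of $\pi'$ without further flips precedes every extension of $\pi$. This proves the claim on prefixes. If a prefix has $q$ flips in its last layer, the subsets of these flips give $2^q$ paths of no higher rank. Hence $2^q\le r$.

The trainable weights for which the forward pass follows a given path form a product of half-spaces, one for each trainable neuron. The projection onto the closure of this product is the stated update, and the squared distance is the cost. Finally, $A_b$ is the finite union of these products over the correct paths. □

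We call the first $K$ paths of a given length the *beam*. Before the first trainable layer, the beam contains only the base path.

By Lemma 3.1, each beam consists of extensions of the previous one. It is computed by visiting the $m$ neurons in turn, doubling the list at each neuron and keeping its first $K$ entries. The same prefix argument justifies this truncation. The work per layer is $K$ matrix-vector products and $O(mK\log K)$ comparisons. Whenever the final beam contains a correct path, we have found the exact projection.

### 3.2 Fusing the projections

The selected paths provide targets $\bar h_b^{(i)}\in\{\pm1\}^m$ for every layer and sample. Fix a margin $\varepsilon>0$. Neuron $j$ of a trainable layer $i$ should then satisfy

$$\langle w,c_b\rangle\ge\varepsilon\quad(b=1,\dots,n),\qquad c_b:=\bar h^{(i)}_{bj}\,\bar h_b^{(i-1)}/\sqrt m .$$

Projection onto the $b$th half-space displaces $w$ by $(\varepsilon-\langle w,c_b\rangle)_+c_b$. A consensus projection would average these displacements. We add them instead, which is an extrapolated parallel projection in the spirit of [20]:

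$$w_{\tau+1}=w_\tau+\sum_br_{\tau,b}\,c_b,\qquad r_{\tau,b}:=(\varepsilon-\langle w_\tau,c_b\rangle)_+.\tag{1}$$

For a list $U$ of unit vectors with Gram matrix $G$, let $\operatorname{dev}(U):=\|G-I\|$, in the operator norm. We call $U$ *well conditioned* if $\operatorname{dev}(U)\le1/4$, and *ill conditioned* otherwise. Changing the signs of vectors does not affect this property.

Since $n$ is much larger than $m$, only small sublists can be well conditioned. The next lemma needs this only for samples near the threshold.

**Lemma 3.2.** *Let $c_1,\dots,c_n$ be unit vectors and put $z_b=\langle w_0,c_b\rangle$. Suppose that numbers $k>0$ and $\Lambda_b\ge1$ satisfy the following.*

- *(a) $z_b\ge-\Lambda_b\varepsilon$ for all $b$.*
- *(b) $\sum_b\Lambda_b^2\,\mathbf 1\{|z_b|\le2\Lambda_b\varepsilon\}\le k$.*
- *(c) The list $(c_b)_{b\in S}$ is well conditioned whenever $\sum_{b\in S}(\Lambda_b+z_b^2/\varepsilon^2)\le120k$.*

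*Then (1) satisfies $\|r_\tau\|\le2\cdot4^{-\tau}\varepsilon\sqrt k$ and $\|w_\tau-w_0\|\le3\varepsilon\sqrt k$ for all $\tau$.*

*Proof.* Put $\omega_b=\Lambda_b+z_b^2/\varepsilon^2$ and $\omega(S)=\sum_{b\in S}\omega_b$. Let $E=\{b:|z_b|\le2\Lambda_b\varepsilon\}$. By (b), $\omega(E)\le5k$. For $b\notin E$, condition (a) gives $z_b>2\Lambda_b\varepsilon$, and hence $\omega_b\le\frac54z_b^2/\varepsilon^2$.

We prove by induction that

$$\omega(\operatorname{supp}r_\tau\setminus E)\le57k,\qquad\|r_\tau\|\le2\cdot4^{-\tau}\varepsilon\sqrt k .$$

For $\tau=0$, the support lies in $E$ and $r_{0,b}\le2\Lambda_b\varepsilon$, so both claims hold.

Assume that they hold up to $\tau$. All supports so far are well conditioned by (c). Therefore $u:=w_{\tau+1}-w_0$ satisfies

$$\|u\|\le\tfrac{\sqrt5}2\cdot\tfrac43\cdot2\varepsilon\sqrt k\le3\varepsilon\sqrt k .$$

Let $V=\operatorname{supp}r_{\tau+1}\setminus E$. For $b\in V$ we have $|\langle u,c_b\rangle|>z_b-\varepsilon>z_b/2$, so

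$$\omega_b\le5\langle u,c_b\rangle^2/\varepsilon^2\le45k .$$

Summing the first inequality shows that every well conditioned $V'\subseteq V$ has $\omega(V')\le5\cdot\frac54\cdot9k<57k$. If $\omega(V)>57k$, take a minimal $V'\subseteq V$ with $\omega(V')>57k$. Then $\omega(V')\le102k$, so $V'$ is well conditioned, a contradiction. Thus $\omega(V)\le57k$.

The set $S=\operatorname{supp}r_\tau\cup\operatorname{supp}r_{\tau+1}$ now has $\omega(S)\le119k$. Let $G$ be its Gram matrix. On $S$, we have entrywise

$$\varepsilon-\langle w_{\tau+1},c_b\rangle=\varepsilon-\langle w_\tau,c_b\rangle-(Gr_\tau)_b\le((I-G)r_\tau)_b .$$

Hence $\|r_{\tau+1}\|\le\|r_\tau\|/4$, which completes the induction. □

### 3.3 The complete algorithm

For a failure probability $\eta\in(0,1/2]$, set

$$\ell=\ln(nNm/\eta),\qquad K=\lceil36\ell\rceil,\qquad\varepsilon=\frac1{Pm}.$$

**Algorithm 1** (Exact projections followed by fused reconciliation)

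1. For each sample $b$, compute the beams at layers $1,\dots,N$.
2. Select the first correct path in the final beam, or report failure if there is none. Trace the path backward to obtain the targets $\bar h_b^{(i)}$.
3. For each $i\in\mathcal T$ in parallel, form the $m\times n$ matrices $H=[\bar h_b^{(i-1)}]_b/\sqrt m$ and $Y=[\bar h_b^{(i)}]_b$. Repeat $J$ times:

$$W^{(i)}\leftarrow W^{(i)}+\Big(Y\odot\big(\varepsilon-Y\odot(W^{(i)}H)\big)_+\Big)H^\top .$$

Step 3 is iteration (1) for all neurons of a layer at once. Besides the weights, the algorithm stores $O((n+K)Nm)$ numbers.

## 4 Training at arbitrary depth

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds and that*

$$m\ge C\Big(\ell^3+\frac\ell\alpha\Big),\qquad n\le\frac{Pm^2}C .$$

*Then, with probability at least $1-\eta$, steps 1 and 2 of Algorithm 1 find an exact projection onto every $A_b$, and the final weights solve (P). The algorithm uses $O(\ell\,n(Nm^2+dm))$ arithmetic operations.*

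The proof assigns a level of difficulty to each sample. Let $R_b$ be the rank of its first correct path, with $R_b=\infty$ if there is none. Let $M_b(\lambda)$ count the trainable neurons whose pre-activation along the base path satisfies $|z|\le\lambda\varepsilon$. Define

$$\Lambda_b:=\inf\big\{\lambda\in\{1,2,\dots\}:R_b\le\min\{\lambda,M_b(\lambda)\}\big\}.$$

Each neuron counted by $M_b(\lambda)$ gives a different single-flip path of cost at most $\lambda^2\varepsilon^2$. Thus, when $\Lambda_b$ is finite,

$$R_b\le\Lambda_b\quad\text{and the first correct path has cost at most }\Lambda_b^2\varepsilon^2.\tag{2}$$

The probabilistic part of the argument is the following statement, proved in Appendices A and B.

**Proposition 4.2.** *There is an absolute constant $\gamma\in(0,10^{-5}]$ such that, under the hypotheses of Theorem 4.1, the following holds with probability at least $1-\eta$. Every $\Lambda_b$ is at most $K$, and every trainable neuron satisfies conditions (b) and (c) of Lemma 3.2 with $k=\gamma m/120$.*

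*Proof of Theorem 4.1.* Work on the event of Proposition 4.2. By (2), every final beam contains a correct path. Lemma 3.1 then gives the exact projections.

Fix a trainable neuron. If the selected path of sample $b$ does not flip it, then $z_b=\langle w_0,c_b\rangle\ge0$. Otherwise $|z_b|\le\Lambda_b\varepsilon$ by (2). Condition (a) therefore holds, and Lemma 3.2 gives

$$\|r_J\|\le2\varepsilon\sqrt k/m^2\le\varepsilon/2 .$$

Thus $\langle w_J,c_b\rangle\ge\varepsilon/2$ for every $b$.

Every trainable layer now maps $\bar h_b^{(i-1)}$ to $\bar h_b^{(i)}$. Every frozen layer does so by the definition of a path. The new forward pass on $x_b$ consequently follows the selected path and outputs $y_b$.

The beams cost $O(K)$ forward passes over the data, because $K\log K=O(m)$. Step 3 costs $O(J)$ more. Both $K$ and $J$ are $O(\ell)$. □

Taking $\mathcal T=\{L+2\}$ shows that one early layer can be trained to fit $m^2/C$ labels through all the frozen layers above it. For fixed $\alpha$ and $\eta$, their number can be exponential in a constant multiple of $m^{1/3}$. Taking $\mathcal T$ as large as possible gives the following.

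**Corollary 4.3.** *Let $n$ be sufficiently large, and let the data satisfy Assumption 2.1 with $\alpha\ge n^{-1/3}$. There is an architecture with*

$$O\big(n+d\log^3n+(d/\alpha)\log n\big)$$

*weights, of which $O(n)$ lie beyond the first layer, on which Algorithm 1 fits all labels with probability at least $1-1/n$.*

*Proof.* Take $\eta=1/n$, $m=\lceil64C(\ln^3n+\alpha^{-1}\ln n)\rceil$ and $N=\lceil2Cn/m^2\rceil$. For large $n$, we have $\ell\le4\ln n$, $m^2\le n$ and $N\ge4L+2$. We may therefore take $P=N-2L-1\ge N/2$, and Theorem 4.1 applies. There are at most $Nm^2+dm$ weights. □

The next result is the counterpart of the vanishing target theorem. Neither of its bounds depends on the position of the layer.

**Theorem 4.4** (Nonvanishing corrections). *Assume the hypotheses of Theorem 4.1 with $\eta\le1/(10P)$. Fix a sample $b$ and a layer $i\in\mathcal T$. With probability at least $1/(10P)$, the projection onto $A_b$ given by Lemma 3.1 changes exactly one neuron, this neuron lies in layer $i$, and its weight vector moves by at least $\varepsilon/2$.*

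*Proof.* Each layer is independent of its input, which has norm $\sqrt m$. The $Pm$ trainable pre-activations along the base path are therefore independent standard Gaussians. By a union bound, all have absolute value at least $\varepsilon/2$ with probability at least $3/5$. By symmetry, this happens with the smallest one located in layer $i$ with probability at least $3/(5P)$.

Every path other than the base path makes its first flip on the base path. Hence the path of rank $2$ flips the neuron with the smallest $|z|$ and nothing else.

By (5) in Appendix A, with probability at least $1-\eta$ the normalized final states of the first two paths have inner product $\rho$ with $|\rho|\le1/4$. Given such hidden layers, the first path is incorrect and the second is correct with probability $\arccos(\rho)/(2\pi)>1/5$. The required probability is thus at least $\frac15\big(\frac3{5P}-\eta\big)\ge\frac1{10P}$. □

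**Remark 4.5.** By Sauer's lemma, a neuron realizes at most $(en/m)^m$ patterns on $n\ge m$ inputs. With the frozen weights fixed, the network therefore realizes at most $(en/m)^{Pm^2}$ labelings, as in [21]. Any algorithm that succeeds with probability $1/2$ on every labeling must have $n\le1+Pm^2\log_2(en/m)$. By comparison, the sweep in Proposition 2.2 trains only the readout, and so realizes at most $(en/m)^m$ labelings.

## 5 Conclusion and future outlook

For the threshold networks considered here, the depth barrier comes from the way the layerwise sweep divides a correction between a layer's weights and its input. The exact projection charges a hidden state for the weight change needed to produce it. It can be computed in one sweep, it reaches every trainable layer, and it leads to exact interpolation with a constant number of weights per label.

There are several limitations. The constant $C$ is large, and we report no experiments. The weights are real valued, and the outer $O(\log m)$ layers remain frozen. Most importantly, the proof relies on the sensitivity of a random threshold network to single flips. This helps memorization, but gives no reason to expect generalization. It remains open whether exact projections stay tractable in networks stable enough to generalize, and whether the logarithmic gap in Remark 4.5 can be closed efficiently.

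## A Geometry of the hidden states

We assume the hypotheses of Theorem 4.1 throughout. The constant $\gamma$ is fixed in Lemma A.1, and $C$ is then chosen sufficiently large. Put $p=\lceil5\ell\rceil$. Since $m\ge C\ell^3$, we may assume that

$$K<m,\qquad\ell pK\le\gamma m,\qquad pK\varepsilon\le\tfrac15,\qquad2\log_2K<\tfrac12\sqrt m .$$

States are divided by $\sqrt m$ whenever we form inner products or Gram matrices. The beams at layer $i$ depend only on layers $1,\dots,i$, so they are independent of all later weights.

We use two elementary Gaussian facts. First, a Gaussian hyperplane separates two vectors at angle $\varphi$ with probability $\varphi/\pi$. Second, suppose that $a_1,\dots,a_t$ are well conditioned and $w$ is standard Gaussian. Then the density $\phi$ of $(\langle w,a_j\rangle)_j$ satisfies

$$\phi(z)\le(3\pi/2)^{-t/2}e^{-2\|z\|^2/5}.\tag{3}$$

In particular, every prescribed sign pattern has probability at most $(5/12)^{t/2}\le e^{-2t/5}$.

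### A.1 A single random layer

**Lemma A.1.** *There is an absolute constant $\gamma\in(0,10^{-5}]$ with the following property. Let $U$ be a fixed list of $t\le\gamma m$ unit vectors with $\operatorname{dev}(U)\le1/2$. Let $U'$ consist of their images under $a\mapsto\operatorname{sign}(Wa)/\sqrt m$, where $W$ is standard Gaussian with $m$ rows. With probability at least $1-e^{-8\gamma m}$,*

$$\operatorname{dev}(U')\le\tfrac23\operatorname{dev}(U)+\tfrac1{100}.$$

*Proof.* Let $G=I+E$ be the Gram matrix of $U$. The Gram matrix $G'$ of $U'$ is the average of $m$ independent copies of $\xi\xi^\top$, where $\xi=\operatorname{sign}z$ and $z\sim\mathcal N(0,G)$.

The mean is $\mathbb EG'=I+\frac2\pi\arcsin[E]$, with arcsine applied entrywise. The power series of arcsine has nonnegative coefficients, and $\|A\odot B\|\le\|A\|\|B\|$. Therefore

$$\|\mathbb EG'-I\|\le\tfrac2\pi\arcsin\|E\|\le\tfrac23\|E\|,$$

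where the last step uses convexity on $[0,1/2]$.

Write $z=z'+g/\sqrt2$, with independent $z'\sim\mathcal N(0,G-I/2)$ and $g\sim\mathcal N(0,I)$. Given $z'$, the coordinates of $\xi$ are independent with means $\psi(z'_j)$, where $\psi$ is odd and $(2/\sqrt\pi)$-Lipschitz. Moreover, $\|G-I/2\|\le1$. For a unit vector $u$, Hoeffding's lemma followed by Gaussian concentration for Lipschitz functions gives

$$\mathbb Ee^{\lambda\langle u,\xi\rangle}\le e^{\lambda^2/2}\,\mathbb Ee^{\lambda\sum_ju_j\psi(z_j')}\le e^{(1+4/\pi)\lambda^2/2}.$$

Thus $\langle u,\xi\rangle^2$ is sub-exponential with an absolute constant. Bernstein's inequality [22, Section 2.8] yields

$$\mathbb P\big(|u^\top(G'-\mathbb EG')u|>\tfrac1{200}\big)\le2e^{-cm}$$

for an absolute $c>0$. The unit sphere has a $1/4$-net of size at most $9^t$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [22, Section 4.4]. Hence $\|G'-\mathbb EG'\|\le1/100$ except with probability $2\cdot9^te^{-cm}$. Take $\gamma=\min\{c/11,10^{-5}\}$. □

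### A.2 Separation of paths

Let $\mathcal E_{\rm in}$ be the event that, at layer $4J+1$, the states of any two different beam paths have inner product at most $1/2$ in absolute value. The two paths may belong to the same sample or to different samples. Let $\mathcal E_{\rm out}$ be the corresponding event at layer $N-4J$.

**Lemma A.2.** $\mathbb P(\mathcal E_{\rm in}\cap\mathcal E_{\rm out})\ge1-e^{-3\ell}$.

*Proof.* For two states at Hamming distance $D$, let $q=\min\{D,m-D\}/m$. Their inner product has absolute value $1-2q$.

At layer $1$, a given pair of samples has $q=0$ with probability at most $2e^{-m\alpha/\pi}\le e^{-5\ell}$.

Now suppose that a pair has $q\ge1/m$. Let $D'$ and $q'$ refer to its images under the next layer, before any flips. Both $D'$ and $m-D'$ are binomial with mean at least $mu(q)$, where $u(q)=\frac2\pi\arcsin\sqrt q$. The Chernoff bound $\mathbb P(X\le0.9\,\mathbb EX)\le e^{-\mathbb EX/200}$ gives

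$$q'\ge0.9\,u(q)\tag{4}$$

except with probability $2e^{-\sqrt m/315}\le e^{-5\ell}$.

There are at most $N(nK)^2\le e^{2\ell}$ pairs over all layers. Thus, with probability at least $1-e^{-3\ell}$, all pairs have $q>0$ at layer $1$, and (4) holds for every pair with $q>0$ at every layer. We work on this event.

By induction, any two different beam paths have $q>0$ at every layer. If their parents differ, (4) gives $mq'>\sqrt m/2$, and their at most $2\log_2K$ flips cannot close this gap. If they have the same parent, their states differ in at least one and at most $2\log_2K$ coordinates.

Finally, $u$ is increasing and concave on $[0,1/2]$, with $u(1/4)=1/3$. At a frozen layer, (4) therefore gives $q'\ge\min\{1.2q,1/4\}$. Since $1.2^{4J}\ge m$, any $4J$ consecutive frozen layers bring $q$ to at least $1/4$. Apply this after layer $1$ and after layer $N-L$. □

### A.3 Conditioning of fixed sets of paths

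A pair $(b,r)$ denotes the path of rank $r$ in the beam of sample $b$ at the layer under discussion. We consider only ranks that occur in that beam. A *selection* is a set of pairs with distinct samples. Its *size* is the sum of its ranks.

**Lemma A.3.**

1. *Let $L+1\le i\le N-L$, and fix a selection of size at most $\gamma m$. The probability that $\mathcal E_{\rm in}$ holds and the selection is ill conditioned at layer $i$ is at most $Ne^{-7\gamma m}$.*
2. *Fix any set of at most $\gamma m$ pairs. The probability that $\mathcal E_{\rm out}$ holds and this set is ill conditioned at layer $N$ is at most $Ne^{-7\gamma m}$.*

*Proof.* We first show that $4J$ frozen layers turn pairwise separation into good conditioning. Consider at most $\gamma m$ states with pairwise inner products at most $1/2$ in absolute value. Let $\delta_t$ be the largest value of $\operatorname{dev}$ over sublists with at most $t$ members. Initially, $\delta_2\le1/2$.

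We claim that $\delta_{2t-1}\le2\delta_t$ for $t\ge2$. Take a sublist with $t'$ members, where $t\le t'\le2t-1$, and with Gram matrix $I+E$. For a unit vector $u$, average the inequality $|u_S^\top E_Su_S|\le\delta_t\|u_S\|^2$ over all subsets $S$ with $t$ members. Since $E$ has zero diagonal, this gives

$$\frac{t(t-1)}{t'(t'-1)}\,|u^\top Eu|\le\frac t{t'}\,\delta_t,$$

which proves the claim.

At each layer, apply Lemma A.1 to every sublist with $\operatorname{dev}\le1/2$. The failure probability per layer is at most $2^{\gamma m}e^{-8\gamma m}\le e^{-7\gamma m}$. Two layers turn $\delta_t\le1/2$ into $\delta_t\le1/4$, and hence give $\delta_{2t-1}\le1/2$. After $2(J+1)\le4J$ layers, the whole list is well conditioned. Further frozen layers preserve this property.

Frozen layers also preserve ranks. We have therefore proved part 2, and part 1 for $i=L+1$.

For larger $i$, consider all selections on the same samples whose ranks do not exceed the given ranks $r_b$. There are at most $\prod_br_b\le2^{\gamma m}$ of them at each layer. By Lemma 3.1, the parents of such a selection form another such selection.

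Suppose that all of them are well conditioned at one layer. Except with probability $e^{-7\gamma m}$, all their images before flips have $\operatorname{dev}\le\frac16+\frac1{100}$. The flips change the matrix of normalized states by a matrix $\Delta$ with

$$\|\Delta\|_F^2\le\frac4m\sum_b\log_2r_b\le4\gamma .$$

This changes the Gram matrix by at most $\sqrt5\|\Delta\|+\|\Delta\|^2<\frac1{50}$. Since $\frac16+\frac1{100}+\frac1{50}<\frac14$, the induction continues. At most $N$ layers contribute to the failure probability. □

For $L+1\le i\le N-L$, let $\mathcal G_i$ be the event that every selection of at most $p$ pairs is well conditioned at layer $i$. Let $\mathcal G_N$ be the event that every set of at most $pK$ pairs is well conditioned at layer $N$. Let $\mathcal G$ be the intersection of all these events.

There are at most $e^{\ell pK}\le e^{\gamma m}$ sets to consider at each layer. Lemmas A.2 and A.3 give

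$$\mathbb P(\mathcal E_{\rm in}\cap\mathcal G)\ge1-e^{-3\ell}-N^2e^{-6\gamma m}\ge1-2e^{-3\ell}\ge1-\eta.\tag{5}$$

## B The load on a single neuron

For a fixed neuron in a trainable layer $i$, let $z_{b,r}$ be its pre-activation on the path $(b,r)$ of length $i-1$.

The selected paths depend on all layers, including this neuron. The next lemma controls that dependence by using the readout, which is independent of all the beams.

### B.1 Joint tails of the levels

**Lemma B.1.** *Let $S$ be a set of at most $p$ samples, and let $0\le\lambda_b\le K$ be integers. Then*

$$\mathbb P\big(\mathcal G,\ \Lambda_b>\lambda_b\text{ for all }b\in S\big)\le\prod_{b\in S}2e^{-\lambda_b/9}.$$

*Fix in addition a trainable neuron, ranks $r_b$ and numbers $\beta_b>0$. If the event also requires $|z_{b,r_b}|\le\beta_b$ for all $b\in S$, then the bound may be multiplied by $\prod_{b\in S}\beta_b$.*

*Proof.* If $\Lambda_b>\lambda_b$, then the first $\min\{\lambda_b,M_b(\lambda_b)\}$ paths of sample $b$ are incorrect. Condition on hidden layers satisfying $\mathcal G_N$. These paths number at most $pK$ in total, so their final states are well conditioned. By (3), the probability over $v$ that they are all incorrect is at most

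$$\prod_{b\in S}\big(e^{-2\lambda_b/5}+e^{-2M_b(\lambda_b)/5}\big).\tag{6}$$

Expand this product, and fix the subset $S'\subseteq S$ on which the second term is chosen. We have $\sum_{b\in S'}M_b(\lambda_b)=\sum_\nu X_\nu$. Here $\nu$ ranges over the trainable neurons, and $X_\nu$ counts the samples $b\in S'$ whose base pre-activation at $\nu$ satisfies $|z|\le\lambda_b\varepsilon$.

Let $s=\varepsilon\sum_{b\in S'}\lambda_b\le1/5$. Condition on the layers before a trainable layer $j$, and assume $\mathcal G_{j-1}$. The neurons of layer $j$ are then independent. At each of them, the base pre-activations are standard Gaussians with pairwise correlations at most $1/4$ in absolute value.

For $\beta,\beta'\le1$, one such variable lies in $[-\beta,\beta]$ with probability at least $0.48\beta$. Two of them lie in $[-\beta,\beta]\times[-\beta',\beta']$ with probability at most $0.66\beta\beta'$. Bonferroni's inequality gives

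$$\mathbb P(X_\nu\ge1)\ge0.48s-0.33s^2\ge\tfrac25s,$$

and consequently

$$\mathbb Ee^{-2X_\nu/5}\le1-(1-e^{-2/5})\tfrac25s\le e^{-s/8}.$$

For the distinguished neuron in the second claim, use instead $e^{-2X_\nu/5}\le1$. On $\mathcal G_{i-1}$, the density bound (3) shows that the additional requirement has conditional probability at most $\prod_b\beta_b$.

Now take conditional expectations from the last trainable layer to the first, retaining the indicator of $\mathcal G_{j-1}$ at layer $j$. At least $Pm-1$ neurons contribute the factor $e^{-s/8}$. Since $\varepsilon=1/(Pm)$ and $Pm\ge9$, their product is at most $\exp(-\sum_{b\in S'}\lambda_b/9)$. Summing the $2^{|S|}$ terms of (6) proves both claims. □

### B.2 Conditioning near the threshold

Call a selection at layer $i-1$ *light* for the fixed neuron if

$$\sum_{(b,r)\in S}\big(r+z_{b,r}^2/\varepsilon^2\big)\le\gamma m .$$

A union bound over all sets of order $m$ samples would lose a factor $\log(n/m)$. We avoid this loss by weighting each set by its probability of being light.

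**Lemma B.2.** *For a fixed trainable neuron, the probability that $\mathcal E_{\rm in}$ holds and some light selection is ill conditioned is at most $NPm\,e^{-5\gamma m}$.*

*Proof.* If such a selection exists, there is one that is minimal under inclusion. Fix a selection $S$ of size at most $\gamma m$, and let $S'$ be obtained by deleting its pair with the largest sample index. If $S$ is minimally ill conditioned, then $S'$ is well conditioned. This event depends only on the layers before $i$.

Condition on those layers. By Markov's inequality and (3),

$$\mathbb P(S\text{ is light})\le e^{\gamma m-\sum_Sr}\,\mathbb E\exp\Big(-\sum_{S'}z_{b,r}^2/\varepsilon^2\Big)\le e^{\gamma m-\sum_Sr}\,\varepsilon^{|S|-1}.$$

Multiply by the bound of Lemma A.3 and sum over $S$. The result is at most

$$Ne^{-6\gamma m}\,\varepsilon^{-1}\Big(1+\varepsilon\sum_{r\ge1}e^{-r}\Big)^n\le NPm\,e^{-6\gamma m+n\varepsilon}.$$

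Finally, $n\varepsilon\le m/C\le\gamma m$. □

### B.3 Proof of Proposition 4.2

**The levels.** Lemma B.1 with a single sample gives $\mathbb P(\mathcal G,\Lambda_b>K)\le2e^{-4\ell}$. Hence the probability that $\mathcal G$ holds and some level exceeds $K$ is at most $2e^{-3\ell}$.

**Condition (b).** Fix a trainable neuron in layer $i$. Define

$$Z_b=\Lambda_b^2\,\mathbf 1\{\Lambda_b\le K,\ |z_b|\le2\Lambda_b\varepsilon\}\in[0,K^2],$$

where $|z_b|$ is the absolute pre-activation along the selected path.

If $\Lambda_b=\lambda$, then the prefix of the selected path at layer $i-1$ has rank at most $\lambda$, by (2) and Lemma 3.1. Let $S$ be a set of $p$ samples. Sum Lemma B.1 over the possible levels and prefix ranks, using $\lambda_b=\lambda-1$ and $\beta_b=2\lambda\varepsilon$ for a sample of level $\lambda$. This gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{b\in S}Z_b\Big]\le(C_1\varepsilon)^p,\qquad C_1:=4\sum_{\lambda\ge1}\lambda^4e^{-(\lambda-1)/9}<\infty .$$

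Let $Q$ be the sum of $Z_{b_1}\cdots Z_{b_p}$ over ordered tuples of distinct samples. Then $\mathbb E[\mathbf 1_{\mathcal G}Q]\le(C_1n\varepsilon)^p$.

If $\sum_bZ_b\ge pK^2+x$ with $x>0$, choosing the indices one at a time shows that $Q\ge x^p$. Markov's inequality with $x=eC_1n\varepsilon$ therefore yields

$$\mathbb P\Big(\mathcal G,\ \sum_bZ_b\ge pK^2+eC_1n\varepsilon\Big)\le e^{-p}\le e^{-5\ell}.$$

Since $pK^2=O(\ell^3)$ and $n\varepsilon\le m/C$, we have $pK^2+eC_1n\varepsilon\le\gamma m/120=k$ when $C$ is large enough. The union bound over the $Pm$ neurons contributes at most $e^{-3\ell}$. When all levels are at most $K$, the inequality $\sum_bZ_b\le k$ is condition (b).

**Condition (c).** Suppose that

$$\sum_{b\in S}(\Lambda_b+z_b^2/\varepsilon^2)\le120k=\gamma m .$$

The prefixes of the selected paths have ranks at most $\Lambda_b$, so they form a light selection. Up to signs, their normalized states are the vectors $c_b$. By Lemma B.2, the probability that $\mathcal E_{\rm in}$ holds and (c) fails at some neuron is at most $N(Pm)^2e^{-5\gamma m}\le e^{-3\ell}$.

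Adding these bounds to the failure probability $2e^{-3\ell}$ in (5) gives a total of at most $6e^{-3\ell}\le\eta$. □
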